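\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\cC{\mathcal C}
\def\cI{\mathcal I}
\def\y{\mathbf y}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On spectral moments of sample covariance matrices from unimodular tensor vectors: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yuan's theorem on the limiting moments of sample covariance matrices built from $k$-fold tensor products of independent $n$-dimensional vectors, whose entries are i.i.d., centered and of constant modulus. Here $n\to\infty$, the sample size is asymptotically proportional to $n^k$, and the growth of $k$ is unrestricted. The proof replaces the enumeration of graphs by two deletion rules for rank-one projections and H\"older's inequality. A separate estimate extends the theorem to fixed $n\ge3$ and $k\to\infty$.
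\end{abstract}

\section{Introduction}

Let $\xi$ be a complex random variable with
\begin{align}\label{eq-xi}
 \bE\xi=0,\qquad |\xi|=1,
\end{align}
and put $\y=n^{-1/2}(\xi_1,\ldots,\xi_n)\in\bC^n$, where the $\xi_j$ are independent copies of $\xi$. From independent copies $\y_a^{(l)}$ of $\y$, form the vectors $Y_a=\y_a^{(1)}\otimes\cdots\otimes\y_a^{(k)}$ of dimension $N=n^k$. Given real numbers $\tau_1,\tau_2,\ldots$, our object is the $N\times N$ matrix
\begin{align*}
 M=M_{n,k,m}=\sum_{a=1}^m\tau_aY_aY_a^*.
\end{align*}
All limits are taken along sequences of triples $(n,k,m)$ with $N\to\infty$, under the assumptions
\begin{align}\label{eq-limit}
 \frac mN\to c\in(0,\infty),\qquad
 \frac1m\sum_{a=1}^m\tau_a^q\to m_q^{(\tau)}\in\mathbb R\quad\text{for every integer }q\ge1.
\end{align}

For $k=1$ the model goes back to Mar\v{c}enko and Pastur \cite{MP}. If $\tau_a\equiv1$, its empirical spectral distribution (ESD) tends to the law
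\begin{align}\label{eq-MP}
 \max\{1-c,0\}\,\delta_0+\frac{\sqrt{(c_+-x)(x-c_-)}}{2\pi x}\mathbf 1_{[c_-,c_+]}(x)\,dx,\qquad c_\pm=(1\pm\sqrt c)^2.
\end{align}
Ambainis, Harrow and Hastings \cite{AHH}, motivated by quantum information theory, found the same limit for fixed $k$ and Gaussian or spherical base vectors. Lytova \cite{Lytova} treated $k=o(n)$. Collins, Yao and Yuan \cite{CYY} computed the limiting moments when $k/n$ converges, for entries that need not have constant modulus.

Under \eqref{eq-xi}, Yuan \cite{Yuan24} obtained the limiting moments as $n,k\to\infty$ at arbitrary relative rates. That proof expands the trace in coordinates, classifies the resulting graphs, and counts them by vertex splitting and Stirling numbers. The sequel \cite{Yuan26} covers more general entries and builds on the same graph lemmas. Yaskov \cite{Yaskov} gave another proof of the almost sure weak convergence of the ESD for arbitrary $k=k(n)$ in a similar setting. We know that paper only through the account in \cite{Yuan26}; note that weak convergence does not by itself imply convergence of moments.

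Our purpose is to prove the results of \cite{Yuan24} stated below without counting graphs. The first is the main theorem \cite[Theorem 1.1]{Yuan24}, except that we do not need $k\to\infty$.

\begin{theorem}\label{Thm-1}
Assume \eqref{eq-xi} and \eqref{eq-limit}. Let $n\to\infty$, with $k\ge1$ varying arbitrarily. Then, for every integer $p\ge1$,
\begin{align}\label{eq-main}
 \frac1N\bE\Tr M^p\to\gamma_p:=\sum_{s=1}^pc^s\sum_{\alpha\in\cC_{s,p}^{(1)}}\prod_{a=1}^sm^{(\tau)}_{\deg_a(\alpha)}.
\end{align}
Here $\deg_a(\alpha)$ counts the occurrences of $a$ in the sequence $\alpha$. The set $\cC_{s,p}^{(1)}$, defined in Section \ref{sec-char}, encodes the non-crossing partitions of $p$ points into $s$ blocks.
\end{theorem}

We work with the projections $\y\y^*$ rather than their entries. In the expected trace of a product of independent copies, an immediate repetition can be deleted, and so can a copy that occurs only once. This evaluates the non-crossing terms exactly, so there is no error for the $k$th tensor power to amplify. Any other term reduces to a product of at least $2s$ inner products among $s$ vectors. Each has size about $n^{-1/2}$, and H\"older's inequality shows that the term is negligible.

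The deletion rules are not new. They are the first step of \cite[Section III]{AHH}, which is the argument closest to ours; there the remaining terms are analyzed through sums over permutations, using unitary invariance. The same reduction of closed paths is used by Xia and Xiong \cite{XX} for matrices built from linear codes, and a deletion step for non-crossing sequences appears in \cite[Proposition 3.3]{Yuan26}. Our observation is that, after these deletions, a crude bound on a single tensor factor proves the theorem for all $k$.

The same bound controls the variance. This gives the next two statements, which contain \cite[Theorem 1.2 and Corollary 1.1]{Yuan24}.

\begin{theorem}\label{Thm-2}
In the setting of Theorem \ref{Thm-1}, let $k$ and $m$ be functions of $n$, with $k\ge2$ for all large $n$. Then $N^{-1}\Tr M^p\to\gamma_p$ almost surely, for every $p\ge1$.
\end{theorem}

\begin{corollary}\label{Coro}
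In the setting of Theorem \ref{Thm-2}, suppose that $|m_q^{(\tau)}|\le(Aq)^q$ for some $A>0$ and all $q\ge1$. Then the ESD of $M$ converges weakly, almost surely, to the unique probability measure with moments $\gamma_p$. For $\tau_a\equiv1$, this measure is \eqref{eq-MP}.
\end{corollary}

The case of fixed $n$ is posed as an open question in \cite{Yuan24}, and we know of no earlier answer. It can be settled by replacing H\"older's inequality with a sharper estimate.

\begin{theorem}\label{Thm-3}
Assume \eqref{eq-xi} and \eqref{eq-limit}, with $n$ fixed, $k\to\infty$ and $m=m(k)$. Suppose that $n\ge3$, or that $n=2$ and $|\bE\xi^2|<1$. Then $N^{-1}\Tr M^p\to\gamma_p$ in expectation and almost surely, for every $p\ge1$. If also $|m_q^{(\tau)}|\le(Aq)^q$ for some $A>0$ and all $q\ge1$, the conclusion of Corollary \ref{Coro} holds.
\end{theorem}

Section \ref{sec-comb} treats the deletion rules and the bound for one tensor factor. Section \ref{sec-moment} deduces Theorem \ref{Thm-1}, Theorem \ref{Thm-2} and Corollary \ref{Coro}. Its last subsection, which is not needed for those results, proves Theorem \ref{Thm-3}.

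\section{Combinatorics of sequences}\label{sec-comb}

\subsection{Preliminaries}

Write $[s]=\{1,\ldots,s\}$. For a sequence $\alpha=(\alpha_1,\ldots,\alpha_p)$ of positive integers, let $|\alpha|$ be the number of its distinct values. We call $\alpha$ \emph{canonical} if its values first appear in the order $1,2,3,\ldots$, and we let $\cC_{s,p}$ be the set of canonical sequences of length $p$ with $s$ values. Each sequence in $[m]^p$ with $s$ values is uniquely of the form $\varphi(\alpha)$, where $\alpha\in\cC_{s,p}$ and $\varphi$ belongs to the set $\cI_{s,m}$ of injections $[s]\to[m]$.

A sequence is \emph{crossing} if it has a subsequence $a,b,a,b$ with $a\ne b$. In a sequence of length at least two, the entry $\alpha_t$ is \emph{removable} if
\begin{center}
 (a) $t\ge2$ and $\alpha_t=\alpha_{t-1}$,\qquad or\qquad (b) its value occurs nowhere else.
\end{center}
A sequence without removable entries is \emph{reduced}.

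\begin{lemma}\label{Lem-reduce}
Delete removable entries from $\alpha$, one at a time, until the sequence is reduced. The result has length one if and only if $\alpha$ is non-crossing.
\end{lemma}

\begin{proof}
A subsequence $a,b,a,b$ uses no entry of type (b), and an entry of type (a) in it can be replaced by its left neighbour. Hence a deletion does not affect whether the sequence is crossing. It remains to see that a reduced sequence of length at least two is crossing. Let $t$ be the first position whose value does not occur later. This value occurs earlier, and differs from $\alpha_{t-1}$. By the choice of $t$, the value $\alpha_{t-1}$ occurs again after $t$. This gives a crossing.
\end{proof}

\subsection{Characterization of $\cC_{s,p}^{(1)}$}\label{sec-char}

This subsection serves only to match our formula with that of \cite{Yuan24}. There, $\cC_{s,p}^{(1)}$ is the set of $\alpha\in\cC_{s,p}$ for which some closed walk
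\begin{align*}
 \alpha_1\to i_1\to\alpha_2\to i_2\to\cdots\to\alpha_p\to i_p\to\alpha_1
\end{align*}
traces a tree and uses each edge exactly once in each direction. The vertices $i_t$ may coincide with each other, but not with the vertices $\alpha_t$.

\begin{lemma}\label{Lem-char}
A sequence $\alpha\in\cC_{s,p}$ lies in $\cC_{s,p}^{(1)}$ if and only if it is non-crossing.
\end{lemma}

\begin{proof}
A closed walk on a tree that visits $a,b,a,b$ in this order uses each edge of the path from $a$ to $b$ at least four times. This excludes crossing sequences. Conversely, a sequence of length one has the required walk. By Lemma \ref{Lem-reduce}, it suffices to extend the walk, read cyclically, when a deleted entry with value $a$ is restored. For type (a), insert a detour $a\to i\to a$ to a new vertex $i$. For type (b), insert the detour $i\to a\to i$ at the vertex $i$ visited between the two cyclic neighbours of the entry. Either operation adds a leaf to the tree.
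\end{proof}

\subsection{The weight of a sequence}

Let $\y_1,\y_2,\ldots$ be independent copies of $\y$, and let $P_a=\y_a\y_a^*$. By \eqref{eq-xi},
\begin{align}\label{eq-P}
 P_a^2=P_a,\qquad \bE P_a=\frac1nI,\qquad \Tr P_a=1.
\end{align}
We also have, for each integer $q\ge1$,
\begin{align}\label{eq-inner}
 \bE|\y_1^*\y_2|^q\le\big(\bE|\y_1^*\y_2|^{2q}\big)^{1/2}\le q^qn^{-q/2}.
\end{align}
Indeed, $n\y_1^*\y_2$ is a sum of $n$ independent centered variables of modulus one. In the expansion of its $2q$th absolute moment, a term vanishes if some index occurs only once. The other terms involve at most $q$ distinct indices, so there are at most $n^qq^{2q}$ of them.

Define the \emph{weight} of a sequence $\alpha$ of length $p$ by
\begin{align*}
 w(\alpha)=n^{|\alpha|-1}\,\bE\Tr(P_{\alpha_1}\cdots P_{\alpha_p}).
\end{align*}
It does not change when the values are relabelled injectively.

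\begin{proposition}\label{Prop-weight}
If $\alpha$ is non-crossing, then $w(\alpha)=1$. Otherwise $|w(\alpha)|\le p^pn^{-1/2}$.
\end{proposition}

\begin{proof}
Deleting a removable entry preserves the weight. For type (a), this is the identity $P_a^2=P_a$. For type (b), integrating out $\y_a$ replaces $P_a$ by $I/n$, while $|\alpha|$ drops by one. A sequence of length one has weight $1$, so Lemma \ref{Lem-reduce} gives the first claim.

For the second, we may assume that $\alpha$ is reduced and $p\ge2$. Then $|\alpha|\le p/2$, and neighbouring entries differ. The trace equals $(\y_{\alpha_1}^*\y_{\alpha_2})\cdots(\y_{\alpha_p}^*\y_{\alpha_1})$. Bound the last factor by $1$, and apply H\"older's inequality and \eqref{eq-inner} to the others:
\[
 |w(\alpha)|\le n^{p/2-1}\,\bE\prod_{t=1}^{p-1}|\y_{\alpha_t}^*\y_{\alpha_{t+1}}|
 \le n^{p/2-1}\,\bE|\y_1^*\y_2|^{p-1}\le p^pn^{-1/2}.\qedhere
\]
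\end{proof}

\section{Convergence of spectral moments}\label{sec-moment}

\subsection{Proof of Theorem \ref{Thm-1}}\label{sec-mean}

With the convention $\alpha_{p+1}=\alpha_1$, we have
\begin{align*}
 \Tr M^p=\sum_{\alpha\in[m]^p}\tau(\alpha)T(\alpha),\qquad
 \tau(\alpha)=\prod_{t=1}^p\tau_{\alpha_t},\qquad
 T(\alpha)=\prod_{t=1}^pY_{\alpha_t}^*Y_{\alpha_{t+1}}.
\end{align*}
Inner products of tensor products factorize, so $T(\alpha)$ is a product of $k$ independent copies of $\Tr(P_{\alpha_1}\cdots P_{\alpha_p})$. Thus
\begin{align}\label{eq-ET}
 \bE T(\alpha)=N^{1-|\alpha|}w(\alpha)^k,
\end{align}
and consequently
\begin{align}\label{eq-expansion}
 \frac1N\bE\Tr M^p=\sum_{s=1}^p\Big(\frac mN\Big)^s\sum_{\alpha\in\cC_{s,p}}w(\alpha)^k\cdot\frac1{m^s}\sum_{\varphi\in\cI_{s,m}}\tau(\varphi(\alpha)).
\end{align}
For each $\alpha\in\cC_{s,p}$,
\begin{align}\label{eq-tau}
 \frac1{m^s}\sum_{\varphi\in\cI_{s,m}}\tau(\varphi(\alpha))\to\prod_{a=1}^sm^{(\tau)}_{\deg_a(\alpha)},\qquad
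 \frac1{m^s}\sum_{\varphi\in\cI_{s,m}}|\tau(\varphi(\alpha))|=O(1).
\end{align}
To see this, choose $\varphi$ uniformly among all maps $[s]\to[m]$. By \eqref{eq-limit}, the mean of $\tau(\varphi(\alpha))=\prod_a\tau_{\varphi(a)}^{\deg_a(\alpha)}$ tends to the stated product, and its second moment is bounded. Since $\varphi$ fails to be injective with probability at most $s^2/m$, the Cauchy--Schwarz inequality gives \eqref{eq-tau}.

By Lemma \ref{Lem-char} and Proposition \ref{Prop-weight}, $w(\alpha)^k=1$ for $\alpha\in\cC_{s,p}^{(1)}$. For every other $\alpha\in\cC_{s,p}$ and all $n\ge p^{2p}$, we have $|w(\alpha)|^k\le p^pn^{-1/2}$, whatever the value of $k\ge1$. Letting $n\to\infty$ in \eqref{eq-expansion} proves \eqref{eq-main}. \qed

\subsection{Proof of Theorem \ref{Thm-2}}\label{sec-var}

By Proposition \ref{Prop-weight}, for large $n$ every sequence of length at most $2p$ has $|w|\le1$. Write
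\begin{align*}
 \Var(\Tr M^p)=\sum_{\alpha,\beta\in[m]^p}\tau(\alpha)\tau(\beta)\big(\bE[T(\alpha)T(\beta)]-\bE T(\alpha)\,\bE T(\beta)\big).
\end{align*}
If $\alpha$ and $\beta$ have no common value, the summand vanishes by independence. Otherwise they have $s\le|\alpha|+|\beta|-1$ values in total. Rotate both sequences so that they start at a common value; this changes neither $T(\alpha)$ nor $T(\beta)$. Then $T(\alpha)T(\beta)$ is the value of $T$ at their concatenation. By \eqref{eq-ET},
\begin{align*}
 |\bE[T(\alpha)T(\beta)]|\le N^{1-s},\qquad
 |\bE T(\alpha)\,\bE T(\beta)|\le N^{2-|\alpha|-|\beta|}\le N^{1-s}.
\end{align*}
Together with \eqref{eq-tau} for sequences of length $2p$, this yields
\begin{align}\label{eq-var}
 \Var\Big(\frac1N\Tr M^p\Big)\le\frac2N\sum_{\sigma\in[m]^{2p}}\frac{|\tau(\sigma)|}{N^{|\sigma|}}=O\Big(\frac1N\Big).
\end{align}
As $N\ge n^2$ for large $n$, the variances are summable. Chebyshev's inequality, the Borel--Cantelli lemma and Theorem \ref{Thm-1} finish the proof. \qed

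\subsection{Proof of Corollary \ref{Coro}}\label{sec-coro}

This deduction is standard and follows \cite{Yuan24}. We use the moment convergence theorem with Carleman's condition \cite[Appendix B]{BS}: if the moments of a sequence of probability measures on $\mathbb R$ tend to numbers $\gamma_p$ with $\sum_p\gamma_{2p}^{-1/(2p)}=\infty$, then the measures converge weakly to the unique probability measure with these moments.

The non-crossing partitions of $[p]$ are counted by the Catalan number, which is at most $4^p$ \cite[Lecture 9]{NS}. Since $\sum_a\deg_a(\alpha)=p$, we get $|\gamma_p|\le(4(1+c)Ap)^p$. Carleman's condition follows, and Theorem \ref{Thm-2} gives the convergence. For $\tau_a\equiv1$, the number $\gamma_p$ is the sum of $c^{\#\text{blocks}}$ over the non-crossing partitions of $[p]$, which is the $p$th moment of \eqref{eq-MP} \cite[Lecture 12]{NS}. \qed

\subsection{Proof of Theorem \ref{Thm-3}}

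For fixed $n$ we need $|w(\alpha)|<1$ for every crossing $\alpha$. Put $\rho=|\bE\xi^2|$ and
\begin{align*}
 \kappa=\frac1n\Big(1+(1+\rho^2)\Big(1-\frac1n\Big)\Big).
\end{align*}
Then $\kappa<3/n$, and $\kappa=(3+\rho^2)/4$ when $n=2$. So $\kappa<1$ under the hypotheses of the theorem. For a unit vector $u\in\bC^n$,
\begin{align}\label{eq-fourth}
 n^2\,\bE|\y^*u|^4=1+\sum_{i\ne j}|u_i|^2|u_j|^2+\rho^2\sum_{i\ne j}u_i^2\bar u_j^2\le n\kappa,
\end{align}
because $\sum_{i\ne j}|u_i|^2|u_j|^2=1-\sum_i|u_i|^4\le1-1/n$.

We bound the weight by writing it in terms of a product of contractions. Mingo and Speicher \cite{MS} bound sums indexed by graphs in a similar spirit.

\begin{proposition}\label{Prop-fixed}
Every crossing sequence $\alpha$ satisfies $|w(\alpha)|\le\sqrt\kappa$.
\end{proposition}

\begin{proof}
As before, we may assume that $\alpha$ is reduced, of length $p\ge2$, with set of values $[s]$. Consider the Hilbert space of square-integrable $\bC^n$-valued functions of $(\y_1,\ldots,\y_s)$. Let $P_a$ act on it by multiplication, and let $E_a$ integrate out $\y_a$. Both are orthogonal projections, and $E_a$ commutes with $P_b$ and $E_b$ for $b\ne a$. Set $V_a=\sqrt n\,P_aE_a$. By \eqref{eq-P}, $V_a^*V_a=nE_aP_aE_a=E_a$, so $\|V_a\|\le1$.

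Each value occurs at least twice in $\alpha$. In the product $P_{\alpha_1}\cdots P_{\alpha_p}$, replace the first occurrence of each $P_a$ by $V_a^*$ and the last by $V_a$. This gives a product $S_1\cdots S_p$ of contractions. The $E_a$ in $V_a^*$ commutes with all factors to its left, and the $E_a$ in $V_a$ with all factors to its right. Hence
\begin{align*}
 S_1\cdots S_p=n^s(E_1\cdots E_s)P_{\alpha_1}\cdots P_{\alpha_p}(E_1\cdots E_s).
\end{align*}
On constant functions, this operator acts as the matrix $n^s\bE[P_{\alpha_1}\cdots P_{\alpha_p}]$, whose trace is $nw(\alpha)$. Therefore $|w(\alpha)|\le\|S_1\cdots S_p\|$.

Take the position $t$ from the proof of Lemma \ref{Lem-reduce}, and write $a=\alpha_t$ and $b=\alpha_{t-1}\ne a$. Position $t$ is a last occurrence and position $t-1$ is not. Thus $S_t=V_a$ and $S_{t-1}=S_{t-1}P_b$, which gives $|w(\alpha)|\le\|P_bV_a\|$. For any $f$, neither $g=E_af$ nor $\y_b$ depends on $\y_a$. Integrating first over $\y_a$, with the Cauchy--Schwarz inequality and \eqref{eq-fourth}, we obtain
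\[
 \|P_bV_af\|^2=n\,\bE\big[|\y_a^*\y_b|^2\,|\y_a^*g|^2\big]\le\kappa\|g\|^2\le\kappa\|f\|^2.\qedhere
\]
\end{proof}

The crossing terms of \eqref{eq-expansion} are now $O(\kappa^{k/2})$, which proves convergence in expectation. All weights have modulus at most one, so \eqref{eq-var} holds. Since $\sum_kn^{-k}<\infty$, the convergence is almost sure. The argument of Section \ref{sec-coro} then applies unchanged. \qed

\begin{remark}
The case $n=2$, $|\bE\xi^2|=1$ has to be excluded. There $\xi^2$ is constant, so $\y$ is, up to a phase, one of the orthogonal vectors $(1,\pm1)/\sqrt2$. The projections $P_a$ commute, and \eqref{eq-P} gives $w(\alpha)=1$ for every $\alpha$. For $\tau_a\equiv1$, the limit of \eqref{eq-expansion} is then $\sum_sc^s\,\#\cC_{s,p}$, the $p$th moment of the Poisson law with mean $c$.
\end{remark}

\end{document}
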